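# Counting Connected Theories: A Square-Root Threshold for Most Specific Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induction on Failure searches for Horn hypotheses above a most specific Connected Theory. A single example can have many such theories, and a complete search needs all of them. This paper determines how many there can be, for ground definite background theories on $n$ atoms and a language bias given by a set of head atoms and a set of body atoms. For backgrounds with at most $m\ge n$ clauses and at most $k\le n$ body atoms per clause, the worst case is governed by $w=\min(k,\ln m)$: its $n$th root has order $\sqrt n+w/\ln(2+w^2/n)$. Whenever $w=o(\sqrt n)$, and in particular for polynomial-size backgrounds, the worst case is $\sqrt{n!}\,e^{o(n)}$, which clauses with one body atom already attain. With no restriction on $k$ or $m$ it is $n!\,(\ln n)^{-n}e^{o(n)}$. The upper bounds are proved by decoding a Connected Theory backwards, together with an entropy argument.

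**Keywords:** Inductive Logic Programming, Inverse Entailment, Connected Theories, Horn Cores.

## 1 Introduction

A learner based on Inverse Entailment (IE) builds a bottom theory for a seed example and then searches among its generalisations. Progol [2] uses a single clause for this purpose, and HAIL [3] uses one clause for each atom of an abductive explanation. Kimber, Broda and Russo [1] introduced Induction on Failure (IoF), whose bottom theories are *Connected Theories*. In these, the body of one clause may be explained by other clauses. The resulting semantics is complete for definite hypotheses [4,5].

Completeness has a cost, which is visible in Table 1 of [1]. A background of three clauses there gives rise to five most specific Connected Theories, each at the bottom of its own search space. This paper asks how long such a table can be, and which features of the background make it long. The next example shows that one rule is enough to make it very long.

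*Example 1.* Let $B$ consist of the instances of $r(X)\leftarrow q(X)$ over $p$ constants, and let the example be $x$. Allow $x$ and the $q$-atoms as heads, and the $r$-atoms in bodies. Every ordering $c_1,\dots,c_p$ of the constants gives a different most specific hypothesis

$$q(c_1),\quad q(c_2)\leftarrow r(c_1),\quad\dots,\quad x\leftarrow r(c_1),\dots,r(c_p).$$

There are $n=2p+1$ atoms, so the number of most specific hypotheses is at least $n^{n/2}e^{-O(n)}$. ♦

In this example half of the atoms are assumed and half are derived. A background whose rules wait for several assumptions at once spends fewer atoms on derived facts, so one might expect it to bring the count close to $n!$. It is shown here that this requires both very long clauses and very many of them.

Consider ground definite backgrounds with $n$ atoms, at most $m\ge n$ clauses and at most $k\le n$ body atoms per clause. Let the bias be any set of permitted heads together with any set of permitted body atoms. Write $N(n,k,m)$ for the largest possible number of inequivalent most specific hypotheses, and put $w=\min(k,\ln m)$. The main result, Theorem 4, states that

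$$N(n,k,m)^{1/n}=\Theta\!\left(\sqrt n+\frac{w}{\ln(2+w^2/n)}\right).$$

Thus the growth rate has order $\sqrt n$ until $w$ passes $\sqrt n$, and has a higher order afterwards. The theorem also gives the leading constant in the cases shown in Table 1.

**Table 1.** The largest number of most specific hypotheses, up to a factor $e^{o(n)}$

| Background theory | Number |
|---|---|
| $1\le k=o(\sqrt n)$, any number of clauses | $\sqrt{n!}$ |
| $n\le m\le e^{o(\sqrt n)}$, any clause length | $\sqrt{n!}$ |
| $k=\lfloor n^{\kappa}\rfloor$ with $\frac12<\kappa<1$, any number of clauses | $\bigl(n^\kappa/((2\kappa-1)\ln n)\bigr)^n$ |
| unrestricted | $n!/(\ln n)^n$ |

Section 2 fixes the setting. In Sect. 3 the problem is reduced to counting chains of closed sets. The upper bounds are proved in Sect. 4 and the matching lower bounds in Sect. 5. Section 6 discusses related work and open questions.

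## 2 Background

**Notation and Terminology.** Throughout, $V$ is a set of $n\ge3$ ground atoms, and $B$ is a set of definite clauses over $V$. For a theory $T$, the sets of its head atoms and body atoms are $T^+$ and $T^-$. For $X\subseteq V$, the least model of $B\cup X$ is $\mathrm{cl}(X)$, and $X$ is *closed* if $\mathrm{cl}(X)=X$. The set $X\setminus\{a\}$ is written $X-a$. All logarithms and entropies are natural, and all limits are taken as $n\to\infty$.

**Most Specific Hypotheses.** A *task* consists of $B$, an example $E\in V$ with $B\not\models E$, and sets $A,P\subseteq V$. A *hypothesis* is a set $H$ of definite clauses with $H^+\subseteq A$, $H^-\subseteq P$ and $B\cup H\models E$. This is the form of bias used in Example 2 of [1]. Taking $A=P=V$ imposes no bias.

**Definition 1 (Most Specific Hypothesis [1]).** *A hypothesis $H$ is* most specific *if every hypothesis entailed by $H$ is logically equivalent to $H$.*

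**Definition 2 (Connected Theory [1]).** *A union $T_1\cup\dots\cup T_t$ of sets of ground definite clauses is a* Connected Theory *for $B$ and $E$ if $B\cup T_1^+\models E$, $B\cup T_{i+1}^+\models T_i^-$ for $1\le i<t$, and $B\models T_t^-$.*

The consistency condition of [1] is automatic for definite clauses.

**Definition 3 (Worst-Case Count).** *For $1\le k\le n\le m\le\infty$, let $N(n,k,m)$ be the largest number of pairwise inequivalent most specific hypotheses of a task in which $B$ has at most $m$ clauses, each with at most $k$ body atoms. The* effective width *is $w=\min(k,\ln m)$.*

Note that $w\ge1$. Since $V$ is finite, every hypothesis entails a most specific one. Suppose that an IE system uses hypotheses as its bottom theories, and that every hypothesis must entail one of them. Then it needs each most specific hypothesis, up to equivalence, and needs no others. So $N(n,k,m)$ is the worst-case number of bottom theories in a complete search.

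**Scope.** A function-free program over a finite signature is covered by grounding it over its Herbrand base, which does not increase $k$. A non-ground hypothesis entails its own grounding, so it contributes no further most specific hypotheses. Negative examples and integrity constraints only discard some of the most specific hypotheses, because weakening a hypothesis preserves consistency. The upper bounds below therefore apply in these settings too.

## 3 Runs and Chains

This section describes the most specific hypotheses as sequences of minimal assumptions, and then removes the bias from the counting problem.

**Definition 4 (Run).** *Let $X$ be closed with $E\notin X$. A set $\Delta\subseteq A\setminus X$ is* productive *at $X$ if $\mathrm{cl}(X\cup\Delta)$ contains $E$ or an atom of $P\setminus(X\cup\Delta)$. An inclusion-minimal productive set is a* step *at $X$.*

*A* run *is a sequence $\sigma=(\Delta_1,\dots,\Delta_t)$ such that, with $X_0=\mathrm{cl}(\emptyset)$ and $X_j=\mathrm{cl}(X_{j-1}\cup\Delta_j)$, each $\Delta_j$ is a step at $X_{j-1}$ and $E\in X_t$. Its theory is*

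$$T(\sigma)=\{\,a\leftarrow X_{j-1}\cap P\;\mid\;1\le j\le t,\ a\in\Delta_j\,\}.$$

The theory $T(\sigma)$ is a hypothesis. It is also a Connected Theory, with $T_i$ consisting of the clauses from the first $t-i+1$ steps. For example, the five theories in Table 1 of [1] come from the runs

$$(x),\qquad(uv,x),\qquad(vw,x),\qquad(vw,u,x),\qquad(uv,w,x),$$

written with the atom names used there.

**Lemma 1 (Runs).** *The map $\sigma\mapsto T(\sigma)$ is a bijection from runs to most specific hypotheses, taken up to equivalence.*

*Proof.* First it is shown that every hypothesis $H$ entails some $T(\sigma)$. Let $X$ be closed with $E\notin X$, and let $D$ be the set of atoms of $A\setminus X$ entailed by $H\cup(X\cap P)$. Suppose that $D$ is not productive. Then $Y=\mathrm{cl}(X\cup D)$ omits $E$, and $Y\cap P\subseteq X\cup D$. A clause of $H$ whose body lies in $Y$ has its body in $(X\cap P)\cup D$, and hence its head in $X\cup D$. So $Y$ is a model of $B\cup H$ without $E$, a contradiction.

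Therefore $D$ contains a step $\Delta$, and $H\models a\leftarrow X\cap P$ for all $a\in\Delta$. Steps are nonempty, so repeating this from $X_0$ produces a run $\sigma$ with $H\models T(\sigma)$.

Next it is shown that $T(\sigma)\models T(\sigma')$ implies $\sigma=\sigma'$. The set $X_{j-1}\cup\Delta_j$ is a model of $T(\sigma)$. Indeed, it contains the heads from the first $j$ steps. If there are later steps then $E\notin X_j$, so by productivity their bodies contain an atom outside $X_{j-1}\cup\Delta_j$. Now suppose that the two runs agree before step $j$. This model must satisfy the clauses from step $j$ of $\sigma'$, which gives $\Delta'_j\subseteq\Delta_j$. Minimality gives $\Delta'_j=\Delta_j$, and induction gives $\sigma=\sigma'$.

By the first part, every most specific hypothesis is equivalent to some $T(\sigma)$. If $T(\sigma)\models H$ for a hypothesis $H$, then $H\models T(\sigma')$ for some $\sigma'$, and the second part gives $\sigma'=\sigma$. So each $T(\sigma)$ is most specific, and different runs give inequivalent theories. □

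The next notion depends on $B$ alone.

**Definition 5 (Chain).** *A* chain *is a sequence $(D_1,\dots,D_t)$, $t\ge0$, such that, with $Y_0=\mathrm{cl}(\emptyset)$ and $Y_j=\mathrm{cl}(Y_{j-1}\cup D_j)$, each $D_j$ is an inclusion-minimal subset of $V\setminus Y_{j-1}$ for which $Y_{j-1}\cup D_j$ is not closed.*

**Lemma 2 (Removing the Bias).** *For every $E$, $A$ and $P$, there are at most as many runs as chains.*

*Proof.* Let $\Delta\ne\{E\}$ be a step at $X$. By minimality $E\notin\Delta$, so some $y\in P\cup\{E\}$ lies in $\mathrm{cl}(X\cup\Delta)\setminus(X\cup\Delta)$. Again by minimality, $y\notin\mathrm{cl}(X\cup\Delta')$ for every $\Delta'\subsetneq\Delta$. In particular, no $a\in\Delta$ lies in $\mathrm{cl}(X\cup(\Delta-a))$.

Given $\Delta'\subsetneq\Delta$, put $Y=\mathrm{cl}(X\cup\Delta')$. The set $\Delta\setminus\Delta'$ is disjoint from $Y$. Its union with $Y$ is not closed, since it omits $y$ but derives $y$. Choose a minimal $D\subseteq\Delta\setminus\Delta'$ with $Y\cup D$ not closed, and add $D$ to $\Delta'$. Starting from $\Delta'=\emptyset$, this cuts $\Delta$ into successive pieces satisfying Definition 5.

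Cut every step of a run in this way, dropping a final step $\{E\}$ if there is one. The result is a chain, from which the run can be recovered: merge successive pieces until their union first becomes productive, repeat, and append $\{E\}$ if $E$ has not been reached. □

For a chain, write $S_j=D_1\cup\dots\cup D_j$, so that $Y_j=\mathrm{cl}(S_j)$. Each $D_j$ is nonempty and derives at least one further atom. Hence

$$n\ \ge\ |Y_j|\ \ge\ |S_j|+j\ \ge\ 2j.\tag{1}$$

Read forwards, a chain may have many possible continuations. Read backwards it is much more constrained, since one atom of $D_j$ confines all the others to a single clause body.

**Lemma 3 (Backward Decoding).** *For each $b\in D_j$ there is a body $K$ of a clause of $B$, depending only on $B$, $S_j$ and $b$, such that $D_j\subseteq K\subseteq Y_j$.*

*Proof.* Put $U=Y_{j-1}\cup D_j$. By minimality, $U-a$ is closed for every $a\in D_j$. In particular $U-b=\mathrm{cl}(S_j-b)$, so $S_j$ and $b$ determine $U$. Since $U$ is not closed, it falsifies a clause of $B$. Let $K$ be the body of the first such clause in a fixed ordering of $B$. Then $K\subseteq U\subseteq Y_j$. If some $a\in D_j$ were outside $K$, the closed set $U-a$ would falsify the same clause, which is impossible. □

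## 4 Upper Bounds

By Lemmas 1 and 2, it is enough to count chains. Fix an ordering of $V$. For a chain $(D_1,\dots,D_t)$, let $b_j$ be the least atom of $D_j$, and put

$$c_j=|D_j|-1,\qquad R=\bigcup_j(D_j-b_j),\qquad r=|R|=\sum_jc_j.$$

The *outline* of the chain consists of the sequences $(b_j)$ and $(c_j)$ and the set $R$. By (1), $2t+r\le n$.

The following lemma shows that, once the outline is known, a background with $m$ clauses behaves like one with bodies of length $O(\ln m)$. The idea is that a body becomes unusable as soon as backward decoding removes one of its atoms. With only $m$ bodies, few atoms of the current body can have been at serious risk of removal before.

**Lemma 4 (Outlines).** *For every $0<x\le1/6$, at most $x^{-r}e^{11wxt}$ chains have a given outline.*

*Proof.* Let $K_j$ be the body given by Lemma 3 for $S_j$ and $b_j$. The outline and $D_{j+1},\dots,D_t$ determine $S_j$, and hence $K_j$.

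*Case $w=k$.* Choosing $D_t,D_{t-1},\dots,D_1$ in turn gives at most $\prod_j\binom{k}{c_j}$ chains. Since $\binom kc\le x^{-c}(1+x)^k\le x^{-c}e^{kx}$, the bound follows.

*Case $w=\ln m$.* Suppose that $M\ge1$ chains have the given outline. For each of them, list $D_t-b_t$ in any order, then $D_{t-1}-b_{t-1}$ in any order, and so on. This gives a set $\Omega$ of $M\prod_jc_j!$ orderings of $R$. Choose $(a_1,\dots,a_r)$ uniformly from $\Omega$. For $a\in R$ define

$$p_i(a)=\Pr(a_i=a\mid a_1,\dots,a_{i-1}),\qquad\Lambda_i(a)=p_1(a)+\dots+p_i(a),$$

with $\Lambda_0(a)=0$. Extend both additively to sets, giving weight zero to atoms outside $R$.

For a body $K$ of $B$, let $Z_i(K)=\exp\Lambda_i(K)$ if $K$ contains none of $a_1,\dots,a_i$, and let $Z_i(K)=0$ otherwise. Then

$$\mathbb E[Z_i(K)\mid a_1,\dots,a_{i-1}]=Z_{i-1}(K)\,e^{p_i(K)}(1-p_i(K))\le Z_{i-1}(K).$$

As $Z_0(K)=1$, it follows that $\mathbb E\,Z_i(K)\le1$.

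Fix $j$, and let $i_0=c_{j+1}+\dots+c_t$. The body $K_j$ is determined by $a_1,\dots,a_{i_0}$. It contains none of these atoms, because $K_j\subseteq Y_j$ and $Y_j$ is disjoint from $D_{j+1},\dots,D_t$. Summing over all bodies gives

$$\mathbb E\exp\Lambda_{i_0}(K_j)\le\sum_K\mathbb E\,Z_{i_0}(K)\le m.$$

By Jensen's inequality, $\mathbb E\,\Lambda_{i_0}(K_j)\le w$. Each $p_i$ has total mass one, so

$$\mathbb E\,\Lambda_i(K_j)\le w+h\qquad\text{for }i=i_0+h,\ 1\le h\le c_j.\tag{2}$$

For these $i$, the distribution $p_i$ is supported on $K_j$. Compare it with the distribution $\Lambda_i(a)/\Lambda_i(K_j)$ on $K_j$. Gibbs' inequality gives

$$-\sum_ap_i(a)\ln p_i(a)\ \le\ \ln\Lambda_i(K_j)-\sum_ap_i(a)\ln\Lambda_i(a),\tag{3}$$

where terms with $p_i(a)=0$ are omitted. Since $-\ln$ is decreasing, every $a\in R$ satisfies

$$-\sum_{i=1}^rp_i(a)\ln\Lambda_i(a)\ \le\ \int_0^{\Lambda_r(a)}(-\ln z)\,dz\ \le\ 1.\tag{4}$$

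Sum (3) over all $i$ and take expectations. By the chain rule for entropy, the left side becomes $\ln|\Omega|$. Using (4), and (2) with Jensen's inequality, on the right side gives

$$\ln|\Omega|\le r+\sum_j\sum_{h=1}^{c_j}\ln(w+h).$$

Hence $M\le\prod_jf(c_j)$, where $f(c)=e^c(w+1)\cdots(w+c)/c!$. Finally, $ex\le1/2$ and $w\ge1$, so

$$f(c)x^c\le\sum_{c'\ge0}f(c')x^{c'}=(1-ex)^{-(w+1)}\le e^{2e(w+1)x}\le e^{11wx}.$$

Multiplying over $j$ completes the proof. □

**Theorem 1 (General Upper Bound).** *Let $g=\sqrt n+w/\ln(2+w^2/n)$. Then $N(n,k,m)\le(n+1)^2(88g)^n$.*

*Proof.* Put $y=w/\sqrt n$, $L=\ln(2+y^2)$ and $x=1/(22g)$. Since $w/g\le L$,

$$e^{11wx}\le e^{L/2}\le2+y.$$

Also $L\le2\ln(2+y)\le2\sqrt{2+y}$, so $g/\sqrt n=1+y/L\ge\frac12\sqrt{2+y}$. Together these give $ne^{11wx}\le x^{-2}$.

For fixed $t$ and $r$, there are at most $n^t$ sequences $(b_j)$, at most $2^n$ sequences $(c_j)$, and at most $2^n$ sets $R$. By Lemma 4, the number of chains with these values of $t$ and $r$ is at most

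$$4^n(ne^{11wx})^tx^{-r}\le4^nx^{-(2t+r)}\le(4/x)^n.$$

There are at most $(n+1)^2$ pairs $(t,r)$. □

Below the threshold the constant can be made exact. The atoms $b_j$ are now counted forwards, which uses the fact that each must avoid everything derived so far.

**Theorem 2 (Below the Threshold).** *If $w=o(\sqrt n)$, then $N(n,k,m)^{1/n}\le(1+o(1))\sqrt{n/e}$.*

*Proof.* Put $x=(w\sqrt n)^{-1/2}$. Then $x\to0$, $wx\to0$ and $x^2n\to\infty$. By Lemma 4, each outline belongs to at most $e^{o(n)}x^{-r}$ chains.

Fix a positive integer $Q$, and put $\ell=\lceil n/Q\rceil$. Give each atom of $D_j-b_j$ the label $\lceil j/\ell\rceil\in\{1,\dots,Q\}$. Fix $t$ and $r$. There are at most $\binom nrQ^r$ labelled sets $R$ and at most $\binom nr$ sequences $(c_j)$. Since $\binom nr\le(1+1/Q)^nQ^r$, this makes at most $(1+1/Q)^{2n}Q^{3r}$ choices.

Now choose $b_1,b_2,\dots$ in turn. Let $i$ be the largest multiple of $\ell$ below $j$, so that $i\ge j-\ell$. The labels and $b_1,\dots,b_{j-1}$ determine $S_i$, and hence $Y_i$. As $b_j\notin Y_i$, (1) leaves at most $n-2j+2\ell$ choices for $b_j$. Put

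$$G=\prod_{j=1}^{\lfloor n/2\rfloor}(n-2j+2\ell),\qquad u=\lfloor n/2\rfloor-t.$$

Every factor of $G$ is at least $n/Q$, so there are at most $G(Q/n)^u$ sequences $(b_j)$. Moreover $r\le n-2t\le2u+1$. The number of chains with these values of $t$ and $r$ is therefore at most

$$e^{o(n)}(1+1/Q)^{2n}\,G\cdot\frac{Q^3}{x}\left(\frac{Q^7}{x^2n}\right)^{u}.$$

For large $n$ the last factor is at most one, and $Q^3/x=e^{o(n)}$. Summing over $(t,r)$ and evaluating $\ln G$ as a Riemann sum gives

$$\limsup\frac{N(n,k,m)^{1/n}}{\sqrt n}\le(1+1/Q)^2\exp\left(\frac12\int_0^1\ln(z+2/Q)\,dz\right).$$

The right side tends to $e^{-1/2}$ as $Q\to\infty$. □

**Theorem 3 (Long Clauses).** *If $k/\sqrt n\to\infty$ and $L=\ln(k^2/n)$, then $N(n,k,\infty)^{1/n}\le(1+o(1))\,ke^{-k/n}/L$.*

*Proof.* Write $\mu(i)=\min(i,k)$. Fix $t$ and $(c_j)$. This fixes $s_j=|S_j|$, with $s_0=0$, as well as $s=s_t$ and $u=n-s-t\ge0$. The set $S_t$ can be chosen in

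$$\binom ns\le(1+1/L)^nL^{t+u}$$

ways. Going backwards, choose $b_j\in S_j$, and then choose the rest of $D_j$ inside $(K\cap S_j)-b_j$, where $K$ is given by Lemma 3. Since $s_j\le(n/k)\mu(s_j)$ and $\mu(s_j)-h\le\mu(s_j-h)$, the number of choices for $D_j$ is at most

$$s_j\binom{\mu(s_j)-1}{c_j}\le\frac nk\cdot\frac1{c_j!}\prod_{i=s_{j-1}+1}^{s_j}\mu(i).$$

Apply the estimate $i!\le e\sqrt i\,(i/e)^i$ separately for $s\ge k$ and for $s<k$, using $k\le n$ in the second case. In both cases

$$\prod_{i=1}^s\mu(i)\le e\sqrt k\,e^{-k}k^se^{n-s}.$$

As $n/k^2=e^{-L}$, the number of chains with the given $t$ and $(c_j)$ is at most

$$F\cdot\left(\frac{eL}k\right)^{u}\prod_{j=1}^t\frac{eLe^{-L}}{c_j!},\qquad\text{where }F=e\sqrt k\,e^{-k}(1+1/L)^nk^n.$$

Put $\lambda=L-4\ln L$, which is positive for large $n$. Since $n=u+\sum_j(c_j+2)$, the total number of chains is at most

$$F\lambda^{-n}\sum_{u\ge0}\left(\frac{eL\lambda}k\right)^u\ \sum_{t\ge0}\left(eLe^{-L}\lambda^2e^{\lambda}\right)^t.$$

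The first ratio tends to zero because $L\le\ln k$. The second is at most $e/L$. So the total is at most $4F\lambda^{-n}$ for large $n$, and $\lambda\sim L$. □

## 5 Lower Bounds and the Threshold

This section gives two constructions, one for each side of the threshold. In both, $A=P=V$, the example $E$ does not occur in $B$, and any spare atoms are unused.

**Lemma 5 (Pairs).** *For all $1\le k\le n\le m$, $N(n,k,m)^{1/n}\ge(1-o(1))\sqrt{n/e}$, uniformly in $k$ and $m$.*

*Proof.* Put $p=\lfloor(n-1)/2\rfloor$, and let $B$ consist of $a_i\leftarrow a_i'$ and $a_i'\leftarrow a_i$ for $1\le i\le p$. Either atom of an untouched pair forms a step. Taking the pairs in any order, and ending with $\{E\}$, gives $2^pp!$ runs. Lemma 1 and Stirling's formula give the bound. □

The second construction is designed to make Lemma 3 tight. After an initial phase, backward decoding always finds a body of $k$ atoms, and any $d$ of them may have been assumed last.

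**Lemma 6 (Sliding Windows).** *Let $d,s,q$ be positive integers with $d<k$ and $qs(d+1)<n$. There is a task with at most $n2^{sd}$ clauses, each with at most $k$ body atoms, whose number of runs is at least*

$$\frac{e^{-qk}}{(n+1)^q}\left(\frac{(k-d)^d\,q}{d!}\right)^{qs}.$$

*Proof.* A *block* has atoms $a_1,\dots,a_{sd}$ and $z_1,\dots,z_s$. Put $k_j=\min(jd,k)$ and $W_j=\{a_i\mid i>jd-k_j\}$. The clauses of the block are

$$z_j\leftarrow K\qquad(1\le j\le s,\ K\subseteq W_j,\ |K|=k_j).$$

Construct sets $D_s,\dots,D_1$ as follows. Start with $S_s=\{a_1,\dots,a_{sd}\}$. Given $S_j$, let $D_j$ be any $d$-subset of $S_j\cap W_j$, and put $S_{j-1}=S_j\setminus D_j$. Since $W_{j-1}\supseteq W_j$, induction shows that $S_j$ has $jd$ elements and contains every $a_i$ outside $W_j$. Hence $|S_j\cap W_j|=k_j$, and the number of sequences constructed is $\prod_j\binom{k_j}d$.

The only body for $z_i$ inside $S_i$ is $S_i\cap W_i$, and it includes $D_i$. Consequently a set $S$ with $S_{j-1}\subseteq S\subseteq S_j$ contains no body for $z_i$ when $i>j$, and contains a body for $z_j$ exactly when $S=S_j$. So $D_1,\dots,D_s$ are successive steps, and $D_j$ derives just $z_j$.

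To estimate the number of sequences, put $k'=k-d$. For $0\le h<d$ one has $k_j-h\ge\min(jd-h,k')$. Therefore

$$\prod_{j=1}^s\binom{k_j}d\ \ge\ \frac1{d!^s}\prod_{i=1}^{sd}\min(i,k')\ \ge\ \frac{k'^{\,sd}}{d!^s}\cdot\frac{k'!}{k'^{\,k'}}\ \ge\ \frac{k'^{\,sd}e^{-k}}{d!^s}.$$

Let $B$ consist of $q$ disjoint blocks, so that it has at most $qs2^{sd}$ clauses. Choose a sequence for each block, interleave the sequences in any way, and end with $\{E\}$. This always gives a run. The number of interleavings is $(qs)!/s!^q$. This is the largest of at most $(n+1)^q$ multinomial coefficients with sum $q^{qs}$, so it is at least $q^{qs}/(n+1)^q$. □

**Lemma 7 (Choice of Parameters).** *Let $k\le n$, $k/\sqrt n\to\infty$ and $L=\ln(k^2/n)$. Let $q$ be an integer with $n/(kL)\le q\le2n/k$. If $m\ge n2^{n/q}$, then*

$$N(n,k,m)^{1/n}\ge(1-o(1))\,ke^{-qk/n}/L.$$

*Proof.* Apply Lemma 6 with $d=\lceil L\rceil$ and $s=\lfloor(n-1)/(q(d+1))\rfloor$. Then $sd\le n/q$. Since $q=o(\sqrt n)$ and $d=O(\ln n)$, one has $qs(d+1)=n-O(\sqrt n\ln n)$ and $(n+1)^q=e^{o(n)}$. Furthermore,

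$$\left(\frac{(k-d)^dq}{d!}\right)^{\frac1{d+1}}\ \ge\ (k-d)\left(\frac{e^{-L}}{L}\right)^{\frac1{d+1}}d!^{-\frac1{d+1}}\ =\ (1+o(1))\,k\cdot\frac1e\cdot\frac eL.$$

Substituting in Lemma 6 and applying Lemma 1 gives the result. □

The upper and lower bounds can now be combined.

**Theorem 4 (Number of Most Specific Connected Theories).** *Let $1\le k\le n\le m\le\infty$ and $w=\min(k,\ln m)$.*

*(i) There are absolute constants $c,C>0$ such that, for all large $n$,*

$$c\left(\sqrt n+\frac w{\ln(2+w^2/n)}\right)\le N(n,k,m)^{1/n}\le C\left(\sqrt n+\frac w{\ln(2+w^2/n)}\right).$$

*(ii) If $w=o(\sqrt n)$, then $N(n,k,m)=\sqrt{n!}\;e^{o(n)}$.*

*(iii) If $k/\sqrt n\to\infty$, then*

$$N(n,k,\infty)^{1/n}\sim\frac{k\,e^{-k/n}}{\ln(k^2/n)}.$$

*In particular, $N(n,n,\infty)=n!\,(\ln n)^{-n}e^{o(n)}$.*

*Proof.* Part (i). The upper bound is Theorem 1. Let $g$ be as in that theorem. If the lower bound failed, then $N^{1/n}/g\to0$ along some sequence of parameters with $n\to\infty$. Pass to a subsequence on which $w/\sqrt n$ is bounded or tends to infinity.

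In the first case $g=O(\sqrt n)$, which contradicts Lemma 5. In the second case, apply Lemma 7 with $k_0=\lfloor w/2\rfloor\le k$ in place of $k$, and with $q=\lceil n/k_0\rceil$. Its condition on $m$ holds because $n2^{k_0}\le e^w\le m$ for large $n$. Since $qk_0/n\le2$, it gives $N^{1/n}\ge(1-o(1))\,g/(2e^2)$, again a contradiction.

Part (ii). Combine Theorem 2 and Lemma 5, noting that $(\sqrt{n!})^{1/n}\sim\sqrt{n/e}$.

Part (iii). The upper bound is Theorem 3. For the lower bound, apply Lemma 7 with $q=\lceil n/(kL)\rceil$, for which $qk/n\le k/n+1/L$. □

## 6 Related Work and Conclusion

Connected Theories were introduced in [1], where it is observed that the most specific ones can differ in their bodies as well as their heads. Kimber [4] proved that every correct definite hypothesis entails a Connected Theory. Toth [5] strengthened entailment to subsumption, following the study of complete inverse subsumption by Yamamoto, Inoue and Iwanuma [6]. These results show that a suitable bottom theory exists for each hypothesis. Theorem 4 determines how many are needed to serve all hypotheses, and no earlier determination of this growth rate is known to the author.

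Without bias, the most specific hypotheses are the *Horn cores* of $B\rightarrow E$, that is, its greatest Horn lower bounds in the sense of Selman and Kautz [7]. Eiter, Ibaraki and Makino [8] studied the complexity of computing cores of differences of Horn theories, of which this is a special case. The nested form of $T(\sigma)$ also resembles that of their double Horn functions [9]. Lemma 1 is an elementary preliminary in this spirit, and the contribution of the present paper is the counting. Since both constructions of Sect. 5 are unbiased, Theorem 4 also gives the worst-case number of Horn cores of such formulas.

The decoding in Lemma 3, which locates an unknown set inside a canonically chosen edge, follows the encoding arguments of Alweiss, Lovett, Wu and Zhang [10] and of Park and Pham [11]. The use of conditional entropy to count orderings in Lemma 4 is modelled on Radhakrishnan's proof of Brégman's theorem [12]. Here it is combined with a supermartingale for each clause body, which is what allows $\ln m$ to replace the clause length.

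In summary, for ground definite backgrounds on $n$ atoms, with a bias given by head and body sets, a complete IE search needs $\sqrt{n!}\,e^{o(n)}$ bottom theories in the worst case throughout the range $w=o(\sqrt n)$. Clauses with one body atom attain this bound. The growth rate exceeds every constant multiple of $\sqrt n$ only when the clause length and the logarithm of the number of clauses both do so. Two constants remain undetermined: the one at the threshold $w=\Theta(\sqrt n)$, and the one above it when the number of clauses is the binding restriction. The analysis also leaves open the case of mode declarations with input and output arguments, where the permitted body atoms depend on the head.
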